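\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Tame}{\mathsf{Tame}}
\newcommand{\ra}{\rightarrow}
\newcommand{\nil}{\epsilon}
\newcommand{\play}[1]{\langle #1 \rangle}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDel}{\boldsymbol{\Delta}}

\begin{document}

\begin{frontmatter}

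\title{A Least Fixpoint Treatment of Subgame Perfection in Iterated Open Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The equilibria of an infinitely iterated open game are defined as the
  greatest fixpoint of a backward induction operator. We ask what the other
  fixpoints are. Call an equilibrium function \emph{tame} if it accepts
  every strategy when the utility is constant, and every rejection is
  witnessed by finitely many values of the utility. For a tame,
  deterministic stage game without state or coutility, we classify the tame
  fixpoints and show that the least one is a final coalgebra for morphisms
  that reflect equilibria. For finitely many maximising players, each with
  a real payoff coordinate of their own, this least fixpoint is exactly
  subgame perfection in pure strategies, with no continuity or
  measurability assumption. In the same setting, a strategy is subgame
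  perfect for a utility of Baire class $\alpha$ if and only if that utility
  is reached by $1+\alpha$ rounds of pointwise limits from finite horizon
  utilities for which the strategy is subgame perfect. This bound is sharp
  for every finite $\alpha \geq 2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A compositional theory of games should compute the equilibria of a large
game from the equilibrium functions of its parts. Open games
\citep{compositionalGames} do this for finite composites, and
\citet{iterated} extend the method to the infinite iteration $\G_\omega$ of
a stage game $\G$. They introduce an operator $\Phi$ which performs one step
of backward induction, take its greatest fixpoint as the equilibrium
function, and prove that the resulting game is a final coalgebra. Every
utility function on infinite plays is allowed. Does this construction
compute subgame perfect equilibria? In general it does not, for a familiar
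reason. Suppose that a single player chooses $0$ or $1$ in each round, and
wins if she chooses $1$ infinitely often. Always choosing $0$ loses, yet it
is an equilibrium of $\G_\omega$, because no change to a single move helps.

One could define subgame perfection by hand, quantifying over players and
their deviations. But an open game has no players: all we are given is its
equilibrium function. We therefore ask a different question. \emph{What are
the other fixpoints of $\Phi$?} At first this looks unpromising, as the
least fixpoint is empty. Matters change if we keep to equilibrium functions
with two properties of Nash equilibrium: nothing is rejected when the
utility is constant, and a rejection always rests on finitely many values of
the utility. We call these \emph{tame}. We work, like \citet{iterated}, with
deterministic games without state or coutility. For a tame stage game we
obtain the following answers.
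\begin{itemize}
\item There is a least tame fixpoint. It is a final coalgebra for the same
  construction on games as $\G_\omega$, once morphisms are required to
  reflect equilibria instead of preserving them (Theorem~\ref{thm:final}).
\item The lattice of all tame fixpoints is isomorphic to a lattice of
  solutions of one linear equation between binary relations on utilities
  (Theorem~\ref{thm:class}). This gives a formula for the least tame
  fixpoint, and a criterion for it to equal the greatest.
\item If the stage game is played by finitely many maximisers, each with
  their own real payoff coordinate, then the least tame fixpoint is pure
  subgame perfection, for \emph{every} utility function
  (Theorem~\ref{thm:spe}). If moreover there are finitely many moves and
  deviators can be identified, two invariance requirements leave only one
  freedom in the choice of a tame fixpoint: which players may deviate
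  infinitely often (Theorem~\ref{thm:between}).
\item For such maximisers and utilities of Baire class $\alpha$, subgame
  perfection is generated from finite backward induction by $1+\alpha$
  rounds of limits of sequences. For each finite $\alpha\geq 2$, $\alpha$
  rounds can be too few (Theorem~\ref{thm:limits}).
\end{itemize}

\paragraph{Related Work}

\citet{iterated} leave the precise link between their construction and
subgame perfection \citep{selten} as future work. The coinductive equilibria
of \citet{lescanne} and \citet{abramsky} are also greatest fixpoints which
test one move at a time. For turn-based games, this test is the weak subgame
perfection of \citet{brihaye}. The closest result we know is that of
\citet{capucci}, who identify it with subgame perfection for coalgebraic
extensive form games that are continuous at infinity. In economics, such
one-deviation principles are known under semicontinuity or convergence
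assumptions \citep{alosferrer,streufert}. The example above shows that some
assumption is needed. We change the fixpoint, and then need none on the
utility function. The morphisms of \citet{hedges} differ from those of
\citet{iterated}, but they too preserve equilibria.

Several of our ideas have ancestors elsewhere. The finality proof follows
the pattern of \citet{hermida} and \citet{iterated}, with the order on
predicates reversed. Selecting a least solution of a recursion is familiar
from positive dynamic programming \citep{blackwell}, and adding a condition
at infinity to local optimality goes back to \citet{dubins}. In those works
the utility is fixed, whereas our fixpoints concern all utilities at once.
\citet{fudenberg} describe subgame perfect equilibria as limits of
approximate equilibria of truncated games, assuming continuity at infinity.
We keep the strategy fixed and approximate the utility, in a way that
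depends on the strategy. Theorem~\ref{thm:limits} is also a relative of
Dyck's theorem that monotone Borel subsets of Cantor space are positive
\citep[\S 28]{kechris}, which does not hold level by level
\citep{dougherty}. Our proof uses neither result.

\paragraph{Structure of the paper} Section~\ref{sec:prelim} recalls iterated
open games. Section~\ref{sec:tame} defines our category of games, and
Section~\ref{sec:final} finds the final coalgebra in it.
Section~\ref{sec:class} classifies the tame fixpoints, and
Section~\ref{sec:spe} applies the classification to maximising players.
Section~\ref{sec:conclusion} discusses what remains open. Two proofs are
given in the appendix.

\section{Preliminaries}
\label{sec:prelim}

Fix a non-empty set $R$ of utilities. The open games iterated by
\citet{iterated} have type $(\mathbf{1},R) \ra (Y,R)$ and return their
utility unchanged as coutility. They amount to the following data.

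\begin{definition}[Game]
  A \emph{game} $\HH$ consists of
  \begin{itemize}
  \item a set $\Sigma_\HH$ of \emph{strategies} and a set $Y_\HH$ of
    \emph{moves},
  \item a \emph{play function} $P_\HH : \Sigma_\HH \ra Y_\HH$, and
  \item an \emph{equilibrium function}
    $E_\HH : (Y_\HH \ra R) \ra \Pow\Sigma_\HH$.
  \end{itemize}
\end{definition}

\noindent When there are several players, a strategy is a whole profile.
Throughout, $\G = (\Sigma,Y,P,E)$ is a fixed stage game with
$\Sigma\neq\emptyset$. Playing $\G$ and then $\HH$ gives the game
$F_\G\HH = (Y \ra \HH)\circ\G$. Its strategies are
$\Sigma\times(Y\ra\Sigma_\HH)$, its moves are $Y\times Y_\HH$, the strategy
$(s,f)$ plays $(Ps,P_\HH(f(Ps)))$, and $(s,f)\in E_{F_\G\HH}\,k$ if and only
if
\begin{equation}\label{eq:F}
  s\in E\big(\lambda y.\,k(y,P_\HH(fy))\big)
  \quad\text{and}\quad
  fy\in E_\HH\big(\lambda z.\,k(y,z)\big)\text{ for all }y\in Y .
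\end{equation}

In the iterated game, a \emph{history} is a word $h\in Y^*$ and a
\emph{play} is a stream $\pi=\pi_0\pi_1\dots\in Y^\omega$. We write $\nil$
for the empty word, $\pi|n$ for the prefix of $\pi$ of length $n$, and
$\pi^{\geq n}$ for the rest of $\pi$. The strategies are the elements of
$\Sigma_\omega = (Y^*\ra\Sigma)$. A strategy $\sigma$ generates the play
$\play\sigma$ with $\play\sigma_n=P\sigma(\play\sigma|n)$. We say that $\pi$
\emph{departs} from $\sigma$ at time $n$ if $\pi_n\neq P\sigma(\pi|n)$.

For $\sigma\in\Sigma_\omega$ and $k:Y^\omega\ra R$, put
$\sigma_h=\lambda w.\,\sigma(hw)$ and $k_h=\lambda z.\,k(hz)$. The
\emph{value function} of $(\sigma,k)$ is $v(h)=k(h\play{\sigma_h})$. It
satisfies
\begin{equation}\label{eq:value}
  v(h)=v(h\,P\sigma(h)).
\end{equation}
We call $\sigma$ \emph{locally optimal at $h$} for $k$ if
$\sigma(h)\in E(\lambda y.\,v(hy))$.

\begin{definition}
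  A \emph{predicate} is a function
  $\Gamma:(Y^\omega\ra R)\ra\Pow\Sigma_\omega$. Predicates are ordered by
  pointwise inclusion. The monotone operator $\Phi$ on predicates is given
  by: $\sigma\in\Phi\Gamma k$ if $\sigma$ is locally optimal at $\nil$ for
  $k$, and $\sigma_y\in\Gamma k_y$ for all $y\in Y$.
\end{definition}

The game $\G_\omega$ is $(\Sigma_\omega,Y^\omega,\play{-},E_\omega)$, where
$E_\omega$ is the greatest fixpoint of $\Phi$. We will use three elementary
facts about fixpoints.

\begin{lemma}\label{lem:unfold}
  Let $\Gamma$ be a fixpoint of $\Phi$, and let $v$ be the value function of
  $(\sigma,k)$.
  \begin{enumerate}[(i)]
  \item For each $n$, we have $\sigma\in\Gamma k$ if and only if $\sigma$ is
    locally optimal at all histories shorter than $n$ and
    $\sigma_h\in\Gamma k_h$ for all $h\in Y^n$.
  \item We have $\sigma\in E_\omega k$ if and only if $\sigma$ is locally
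    optimal at every history.
  \item Let $\sigma$ be locally optimal for $k$ at all histories shorter
    than $n$. For each $h\in Y^n$, let $k^h$ satisfy $\sigma_h\in\Gamma k^h$
    and $k^h\play{\sigma_h}=v(h)$. Then $\sigma\in\Gamma k'$, where
    $k'(hz)=k^h(z)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Item (i) follows by induction on $n$, since the value function of
  $(\sigma_h,k_h)$ is $\lambda w.\,v(hw)$. Local optimality at every history
  is a fixpoint of $\Phi$, and it contains every fixpoint by (i). This gives
  (ii). In (iii), the value functions of $(\sigma,k)$ and $(\sigma,k')$
  agree on $Y^n$, hence on all shorter histories by \eqref{eq:value}. Now
  apply (i) to $k'$.
\end{proof}

\section{Tame Games and Reflecting Morphisms}
\label{sec:tame}

It helps to read an equilibrium function backwards, as assigning to each
strategy the set of utilities for which it is an equilibrium.

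\begin{definition}
  The \emph{closure} of a set $U\subseteq(Z\ra R)$ consists of those $k$
  such that, for every finite $F\subseteq Z$, some $k'\in U$ agrees with $k$
  on $F$. The set $U$ is \emph{tame} if it contains the constant functions
  and equals its closure. An equilibrium function or predicate $\Gamma$ is
  \emph{tame} if $\{k\mid s\in\Gamma k\}$ is tame for every strategy $s$. A
  game is tame if its equilibrium function is.
\end{definition}

This is closure in the product topology with $R$ discrete, so the second
requirement is automatic for games with finitely many moves. Tame sets are
closed under arbitrary intersections. They are also closed under
\emph{reindexing}: if $U\subseteq(Z'\ra R)$ is tame and $g:Z'\ra Z$, then
$\{k\mid k\circ g\in U\}$ is tame. Our main examples are games of
maximisers.

\begin{definition}\label{def:classical}
  The game $\G$ is \emph{classical} if $R=\RR^I$ for a finite set $I$ of
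  players, and there are sets $D_i(s)\subseteq Y$ containing $Ps$, for
  $i\in I$ and $s\in\Sigma$, such that
  \[
    s\in E\,p \iff p(y)_i\leq p(Ps)_i
    \text{ for all } i\in I \text{ and } y\in D_i(s).
  \]
\end{definition}

Here $D_i(s)$ is the set of moves that player $i$ can bring about alone.
Classical games are tame, whatever the size of $Y$. Pure Nash equilibrium
with action sets $A_i$ is the case $\Sigma=Y=\prod_iA_i$, $P=\mathrm{id}$
and $D_i(s)=\{(a,s_{-i})\mid a\in A_i\}$. Perfect information is covered as
well. Let $\Sigma$ consist of the triples $s=(i,A,y)$ with
$y\in A\subseteq Y$, and put $Ps=y$, $D_i(s)=A$ and $D_j(s)=\{y\}$ for
$j\neq i$. A leafless game tree in $Y^*$ together with a pure profile is
then an element of $\Sigma_\omega$, with $A$ a singleton at histories
outside the tree.

\begin{definition}
  A \emph{reflecting morphism} $\theta:\HH\ra\HH'$ is a pair of functions
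  $\theta_\Sigma:\Sigma_\HH\ra\Sigma_{\HH'}$ and
  $\theta_Y:Y_\HH\ra Y_{\HH'}$ such that, for all $t\in\Sigma_\HH$ and
  $k:Y_{\HH'}\ra R$,
  \begin{enumerate}[(i)]
  \item $\theta_Y(P_\HH t)=P_{\HH'}(\theta_\Sigma t)$, and
  \item if $\theta_\Sigma t\in E_{\HH'}k$ then $t\in E_\HH(k\circ\theta_Y)$.
  \end{enumerate}
  Tame games and reflecting morphisms form the category $\Tame$.
\end{definition}

\citet{iterated} use the converse of (ii). Our direction is the one
satisfied by maps of classical games that send deviations to deviations,
that is, with $\theta_Y(D_i(t))\subseteq D_i(\theta_\Sigma t)$. \emph{From
now on we assume that $\G$ is tame.}

\begin{lemma}\label{lem:functor}
  The construction $F_\G$ is an endofunctor on $\Tame$. The operator $\Phi$
  preserves tameness, and $E_\omega$ is tame.
\end{lemma}
\begin{proof}
  For a fixed strategy, the conditions on $k$ in \eqref{eq:F}, in the
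  definition of $\Phi$ and in Lemma~\ref{lem:unfold}(ii) are intersections
  of reindexed tame sets. On morphisms, let $F_\G\theta$ send $(s,f)$ to
  $(s,\theta_\Sigma\circ f)$ and $(y,z)$ to $(y,\theta_Yz)$. This is
  functorial and commutes with the play functions. Suppose that
  $(s,\theta_\Sigma\circ f)$ satisfies \eqref{eq:F} for $k$. Then $(s,f)$
  satisfies \eqref{eq:F} for $\lambda(y,z).\,k(y,\theta_Yz)$: the first half
  follows from condition (i) on $\theta$, and the second from condition
  (ii).
\end{proof}

\section{The least tame fixpoint as a final coalgebra}
\label{sec:final}

\subsection{Definition of the game}

Tame predicates are closed under intersections, so they form a complete
lattice. By Lemma~\ref{lem:functor} and the Knaster--Tarski theorem, $\Phi$
has a least fixpoint in this lattice.

\begin{definition}
  Let $E_\mu$ be the least tame fixpoint of $\Phi$, and let $\G_\mu$ be the
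  game $(\Sigma_\omega,Y^\omega,\play{-},E_\mu)$.
\end{definition}

The same theorem gives an induction principle:
\begin{equation}\label{eq:ind}
  \text{if $\Gamma$ is tame and $\Phi\Gamma\leq\Gamma$, then }
  E_\mu\leq\Gamma .
\end{equation}
As a first application we relate $E_\mu$ to finite games. A utility $k$ has
\emph{horizon $n$} if $k(z)$ depends only on $z|n$. Let $\Sol_0^\sigma$ be
the set of utilities $k$ of finite horizon with $\sigma\in E_\omega k$.
Membership of this set is ordinary backward induction over finitely many
rounds.

\begin{prop}\label{prop:approx}
  We have $\sigma\in E_\mu k$ if and only if $k$ lies in the closure of
  $\Sol_0^\sigma$.
\end{prop}
\begin{proof}
  Let $k\in\Sol_0^\sigma$ have horizon $n$. Then $k_h$ is constant for
  $h\in Y^n$, so $\sigma\in E_\mu k$ by Lemma~\ref{lem:unfold}(i). As
  $E_\mu$ is tame, the same holds for all $k$ in the closure.

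  Conversely, write $\sigma\in\Gamma k$ if $k$ lies in the closure of
  $\Sol_0^\sigma$. This predicate is tame, so by \eqref{eq:ind} it suffices
  to show $\Phi\Gamma\leq\Gamma$. Let $\sigma\in\Phi\Gamma k$, and let
  $F\subseteq Y^\omega$ be finite. If $y$ is the first move of a play in
  $F$, choose $k^y\in\Sol_0^{\sigma_y}$ agreeing with $k_y$ on
  $\{z\mid yz\in F\}\cup\{\play{\sigma_y}\}$. For every other $y$, let $k^y$
  be constant with value $v(y)$. The utility $k'(yz)=k^y(z)$ agrees with $k$
  on $F$. It has finite horizon, because all but finitely many $k^y$ are
  constant. Finally $\sigma\in E_\omega k'$ by Lemma~\ref{lem:unfold}(iii).
\end{proof}

\subsection{Proof of finality}

Consider the bijections $\sigma\mapsto(\sigma(\nil),\lambda y.\,\sigma_y)$
and $yz\mapsto(y,z)$ from the strategies and moves of $\G_\mu$ to those of
$F_\G\G_\mu$. They commute with the play functions, and by \eqref{eq:F} they
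identify $E_{F_\G\G_\mu}$ with $\Phi E_\mu=E_\mu$. Hence they make $\G_\mu$
an $F_\G$-coalgebra in $\Tame$.

Let $\gamma:\HH\ra F_\G\HH$ be any coalgebra in $\Tame$. A pair of functions
$u_\Sigma:\Sigma_\HH\ra\Sigma_\omega$ and $u_Y:Y_\HH\ra Y^\omega$ commutes
with the two coalgebra maps exactly when
\begin{equation}\label{eq:unf}
  (u_\Sigma t)(\nil)=s,\qquad (u_\Sigma t)_y=u_\Sigma(fy),\qquad
  u_Y(x)=y'\,u_Y(x')
\end{equation}
whenever $\gamma_\Sigma t=(s,f)$, $y\in Y$ and $\gamma_Yx=(y',x')$. By
recursion on the length of histories and prefixes, exactly one pair
satisfies these equations. We must show that it is a reflecting morphism.
The condition on plays is verified as in \citet{iterated}.

\begin{lemma}\label{lem:play}
  For all $t\in\Sigma_\HH$ we have $u_Y(P_\HH t)=\play{u_\Sigma t}$.
\end{lemma}
\begin{proof}
  Let $\gamma_\Sigma t=(s,f)$ and $y=Ps$. Since $\gamma$ commutes with the
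  play functions, $\gamma_Y(P_\HH t)=(y,P_\HH(fy))$. By \eqref{eq:unf}, the
  two streams are $y\,u_Y(P_\HH(fy))$ and $y\,\play{u_\Sigma(fy)}$.
  Induction on $n$, for all $t$ at once, shows that their prefixes of length
  $n$ agree.
\end{proof}

\begin{lemma}\label{lem:reflect}
  If $u_\Sigma t\in E_\mu k$, then $t\in E_\HH(k\circ u_Y)$.
\end{lemma}
\begin{proof}
  Write $\sigma\in\Gamma k$ if $t\in E_\HH(k\circ u_Y)$ for every $t$ with
  $u_\Sigma t=\sigma$. This predicate is tame, by intersection and
  reindexing. By \eqref{eq:ind} it suffices to show $\Phi\Gamma\leq\Gamma$.

  Let $\sigma\in\Phi\Gamma k$, $u_\Sigma t=\sigma$ and
  $\gamma_\Sigma t=(s,f)$. Put $k^*(y,x)=k(y\,u_Y(x))$, so that
  $k^*\circ\gamma_Y=k\circ u_Y$. We have $\sigma_y=u_\Sigma(fy)$, so
  Lemma~\ref{lem:play} gives $v(y)=k^*(y,P_\HH(fy))$. Local optimality at
  $\nil$ is therefore the first half of \eqref{eq:F} for $k^*$. From
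  $\sigma_y\in\Gamma k_y$ we get $fy\in E_\HH(k_y\circ u_Y)$, which is the
  second half. Thus $\gamma_\Sigma t\in E_{F_\G\HH}\,k^*$. As $\gamma$
  reflects equilibria, $t\in E_\HH(k\circ u_Y)$.
\end{proof}

The two lemmas show that $(u_\Sigma,u_Y)$ is a morphism of $\Tame$, and we
have seen that it is the only candidate. This proves the main result of the
section.

\begin{theorem}\label{thm:final}
  For every tame game $\G$, the game $\G_\mu$ is a final $F_\G$-coalgebra in
  $\Tame$. \qed
\end{theorem}

\section{The lattice of tame fixpoints}
\label{sec:class}

\subsection{Definition of boundary conditions}

Local optimality says nothing about the utility of a play that departs
infinitely often. We will see that tame fixpoints differ only in how they
constrain such plays, and that they do so one play at a time.

Write $\Delta$ for the identity relation on $R$, and $\rho\seq\rho'$ for the
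composite of two relations, with $\rho$ first. For $s\in\Sigma$ and $y\in Y$
define
\[
  \rho(s,y)=\{(p(Ps),\,p(y))\mid p:Y\ra R,\ s\in E\,p\}.
\]
This is a revealed preference: $(a,b)\in\rho(s,y)$ means that $s$ can be an
equilibrium with utility $a$ while $y$ offers $b$. The relation is reflexive
because $\G$ is tame, and $\rho(s,Ps)=\Delta$.

\begin{definition}
  A \emph{boundary condition} is a family of reflexive relations
  $L(\sigma,\pi)\subseteq R\times R$, for $\sigma\in\Sigma_\omega$ and
  $\pi\in Y^\omega$, such that $L(\sigma,\play\sigma)=\Delta$ and
  \begin{equation}\label{eq:linear}
    L(\sigma,y\pi)=\rho(\sigma(\nil),y)\seq L(\sigma_y,\pi).
  \end{equation}
  Boundary conditions are ordered by pointwise inclusion.
\end{definition}

\begin{definition}
  For a tame fixpoint $\Gamma$, put
  \[
    L_\Gamma(\sigma,\pi)=\{(k\play\sigma,\,k(\pi))\mid\sigma\in\Gamma k\}.
  \]
  For a boundary condition $L$, put $\sigma\in\Gamma_Lk$ if
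  $\sigma\in E_\omega k$ and
  \begin{equation}\label{eq:bc}
    (v(h),k(h\pi))\in L(\sigma_h,\pi)
    \quad\text{for all } h\in Y^* \text{ and } \pi\in Y^\omega .
  \end{equation}
\end{definition}

If $\sigma$ is locally optimal at $h$, then
$(v(h),v(hy))\in\rho(\sigma(h),y)$ by \eqref{eq:value}. In that case
\eqref{eq:linear} lets us pass from a history to its predecessor:
\begin{equation}\label{eq:up}
  (v(hy),c)\in L(\sigma_{hy},\pi)\implies(v(h),c)\in L(\sigma_h,y\pi).
\end{equation}

\subsection{Proof of the classification}

We first check that both constructions have the right type, and then that
they are mutually inverse.

\begin{lemma}\label{lem:types}
  If $\Gamma$ is a tame fixpoint, then $L_\Gamma$ is a boundary condition.
  If $L$ is a boundary condition, then $\Gamma_L$ is a tame fixpoint.
\end{lemma}
\begin{proof}
  Constant utilities show that $L_\Gamma(\sigma,\pi)$ is reflexive, and then
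  $L_\Gamma(\sigma,\play\sigma)=\Delta$ by definition. The inclusion
  $\subseteq$ in \eqref{eq:linear} follows from $\Gamma\leq\Phi\Gamma$, with
  $v(y)$ as the middle element. For $\supseteq$, take $p$ and $k'$ with
  $\sigma(\nil)\in E\,p$, $\sigma_y\in\Gamma k'$ and
  $k'\play{\sigma_y}=p(y)$. Define $k$ by letting $k_y=k'$, and letting
  $k_{y'}$ be constant with value $p(y')$ for $y'\neq y$. Then
  $v(y')=p(y')$ for all $y'\in Y$, so $\sigma\in\Phi\Gamma k=\Gamma k$.
  Moreover $k\play\sigma=p(P\sigma(\nil))$ and $k(y\pi)=k'(\pi)$, as
  required.

  A reflexive relation is a tame subset of $R^2$, so $\Gamma_L$ is tame by
  reindexing and intersection. The statement $\sigma\in\Phi\Gamma_Lk$ says
  that $\sigma\in E_\omega k$ and that \eqref{eq:bc} holds for all
  $h\neq\nil$. The case $h=\nil$ then follows from \eqref{eq:up}. Hence
  $\Phi\Gamma_L=\Gamma_L$.
\end{proof}

\begin{lemma}\label{lem:realise}
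  For every boundary condition $L$ we have $L_{\Gamma_L}=L$.
\end{lemma}
\begin{proof}
  The inclusion $\subseteq$ is \eqref{eq:bc} with $h=\nil$. Conversely, let
  $(a,c)\in L(\sigma,\pi)$. Starting from $a_0=a$ and applying
  \eqref{eq:linear} repeatedly, choose $a_n\in R$ and $p_n:Y\ra R$ such that
  \begin{gather*}
    (a_n,c)\in L(\sigma_{\pi|n},\pi^{\geq n}),\qquad
    \sigma(\pi|n)\in E\,p_n,\\
    p_n(P\sigma(\pi|n))=a_n,\qquad p_n(\pi_n)=a_{n+1}.
  \end{gather*}
  Define $k(\pi)=c$, and $k((\pi|n)\,y\,z)=p_n(y)$ whenever $y\neq\pi_n$.
  Thus $k_h$ is constant whenever $h$ is not a prefix of $\pi$.

  We claim that $v(\pi|n)=a_n$. Suppose that $\pi$ departs from $\sigma$ at
  some time $m\geq n$, and take the least such $m$. Then $a_n=\dots=a_m$,
  and $v(\pi|n)=p_m(P\sigma(\pi|m))=a_m$. If there is no such $m$, then
  $v(\pi|n)=c$ and $L(\sigma_{\pi|n},\pi^{\geq n})=\Delta$, so $c=a_n$. This
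  proves the claim.

  It follows that $\lambda y.\,v((\pi|n)y)=p_n$, so $\sigma$ is locally
  optimal at the prefixes of $\pi$. It is locally optimal elsewhere because
  $\G$ is tame. It remains to check $(v(h),k(hz))\in L(\sigma_h,z)$ for all
  $h$ and $z$. If $hz=\pi$, this holds by the claim and the choice of $a_n$.
  Otherwise some prefix $h'$ of $hz$ extends $h$ and is not a prefix of
  $\pi$. Then $v(h')=k(hz)$, so the condition holds at $h'$ by reflexivity,
  and at $h$ by \eqref{eq:up}. Hence $\sigma\in\Gamma_Lk$, with
  $k\play\sigma=a$ and $k(\pi)=c$.
\end{proof}

\begin{lemma}\label{lem:recover}
  For every tame fixpoint $\Gamma$ we have $\Gamma_{L_\Gamma}=\Gamma$.
\end{lemma}
\begin{proof}
  If $\sigma\in\Gamma k$, then $\sigma\in E_\omega k$, and
  $\sigma_h\in\Gamma k_h$ for all $h$ by Lemma~\ref{lem:unfold}(i). Hence
  \eqref{eq:bc} holds for $L_\Gamma$.

  Conversely, let $\sigma\in\Gamma_{L_\Gamma}k$, and let
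  $F\subseteq Y^\omega$ be finite. Choose $n$ such that the plays in $F$
  have distinct prefixes of length $n$. Let $h\in Y^n$. If some play $h\pi$
  lies in $F$, it is unique, and \eqref{eq:bc} provides $k^h$ with
  \[
    \sigma_h\in\Gamma k^h,\qquad k^h\play{\sigma_h}=v(h),\qquad
    k^h(\pi)=k(h\pi).
  \]
  Otherwise let $k^h$ be constant with value $v(h)$. By
  Lemma~\ref{lem:unfold}(iii), the utility $k'(hz)=k^h(z)$ satisfies
  $\sigma\in\Gamma k'$, and it agrees with $k$ on $F$. As $\Gamma$ is tame,
  $\sigma\in\Gamma k$.
\end{proof}

\begin{theorem}\label{thm:class}
  Let $\G$ be tame. The map $\Gamma\mapsto L_\Gamma$ is an order isomorphism
  from the tame fixpoints of $\Phi$ to the boundary conditions, with inverse
  $L\mapsto\Gamma_L$. It sends $E_\mu$ to
  \[
    L_\mu(\sigma,\pi)=\bigcup_{n\geq0}\rho_0\seq\cdots\seq\rho_{n-1},
    \qquad\text{where }\rho_m=\rho(\sigma(\pi|m),\pi_m).
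  \]
  It sends $E_\omega$ to the family $L_\omega$ which is $R\times R$ when
  $\pi$ departs from $\sigma$ infinitely often, and agrees with $L_\mu$
  otherwise.
\end{theorem}
\begin{proof}
  Both maps are monotone, so the first statement follows from
  Lemmas~\ref{lem:types}--\ref{lem:recover}. It remains to find the least
  and the greatest boundary condition. The union defining $L_\mu$ is
  increasing and composition distributes over unions, so $L_\mu$ is a
  boundary condition. So is $L_\omega$, because
  $\rho\seq(R\times R)=R\times R$ for reflexive $\rho$. Any boundary
  condition satisfies
  \[
    L(\sigma,\pi)=\rho_0\seq\cdots\seq\rho_{n-1}\seq
    L(\sigma_{\pi|n},\pi^{\geq n})
  \]
  for all $n$. The last factor is reflexive, which gives $L_\mu\leq L$. If
  there are finitely many departures, the last factor is $\Delta$ for large
  $n$, which gives $L\leq L_\omega$.
\end{proof}

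We can now say for which stage games the choice of fixpoint is immaterial.

\begin{corollary}\label{cor:unique}
  Let $\G$ be tame. Then $\G_\mu=\G_\omega$ if and only if
  $L_\mu(\sigma,\pi)=R\times R$ whenever $\pi$ departs from $\sigma$
  infinitely often. For finite $R$, this holds if and only if the directed
  graph $(R,\rho(s,y))$ is strongly connected for all $s$ and all
  $y\neq Ps$.
\end{corollary}
\begin{proof}
  The first statement is immediate from Theorem~\ref{thm:class}. A
  reflexive, strongly connected relation strictly enlarges every non-empty
  proper subset of $R$. So any composite of $|R|-1$ such relations is
  $R\times R$. Conversely, if $\sigma$ is constant with value $s$, then
  $L_\mu(\sigma,yyy\dots)$ is the transitive closure of $\rho(s,y)$.
\end{proof}

\section{Subgame Perfection}
\label{sec:spe}

In this section $\G$ is classical, and we write $k_i$ and $v_i$ for the
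coordinates of $k$ and $v$.

\subsection{The least fixpoint}

A play $\pi$ is \emph{$i$-feasible} against $\sigma$ if
$\pi_n\in D_i(\sigma(\pi|n))$ for all $n$. In the examples following
Definition~\ref{def:classical}, these are exactly the plays that player $i$
can produce by changing her own strategy. The next definition is therefore
the usual one, for pure strategies.

\begin{definition}
  A strategy $\sigma$ is \emph{subgame perfect} for $k$ if
  $k_i(h\pi)\leq v_i(h)$ for every history $h$, every player $i$ and every
  play $\pi$ that is $i$-feasible against $\sigma_h$.
\end{definition}

For $C\subseteq I$, write $a\geq_Cb$ if $a_i\geq b_i$ for all $i\in C$. In
particular ${\geq_\emptyset}=R\times R$. Let $C(\sigma,\pi)$ be the set of
players $i$ such that $\pi$ is $i$-feasible against $\sigma$.

\begin{lemma}\label{lem:classical}
  If $\pi\neq\play\sigma$, then $L_\mu(\sigma,\pi)={\geq_{C(\sigma,\pi)}}$.
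\end{lemma}
\begin{proof}
  For $y\neq Ps$ we have $\rho(s,y)={\geq_C}$, where
  $C=\{i\mid y\in D_i(s)\}$. Indeed, a pair $a\geq_Cb$ is realised by the
  function with value $b$ at $y$ and $a$ elsewhere. Next,
  \[
    {\geq_C}\seq{\geq_{C'}}={\geq_{C\cap C'}}.
  \]
  The inclusion $\subseteq$ is transitivity. If $a\geq_{C\cap C'}c$, a middle
  element $b$ is given by $b_i=a_i$ for $i\in C$ and $b_i=c_i$ otherwise.

  Now let $C_m=\{i\mid\pi_m\in D_i(\sigma(\pi|m))\}$. If there is no
  departure at time $m$, then $\rho_m=\Delta$ and $C_m=I$. So once $n$
  exceeds the first departure time, $\rho_0\seq\cdots\seq\rho_{n-1}$ is
  $\geq_{C_0\cap\dots\cap C_{n-1}}$. As $I$ is finite, this intersection is
  eventually $C(\sigma,\pi)$.
\end{proof}

\begin{theorem}\label{thm:spe}
  Let $\G$ be classical, and let $k:Y^\omega\ra\RR^I$ be any function. Then
  $\sigma\in E_\mu k$ if and only if $\sigma$ is subgame perfect for $k$.
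\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:classical}, condition \eqref{eq:bc} for $L_\mu$ is
  subgame perfection. It implies $\sigma\in E_\omega k$, because
  $y\play{\sigma_{hy}}$ is $i$-feasible against $\sigma_h$ whenever
  $y\in D_i(\sigma(h))$. Now apply Theorem~\ref{thm:class}.
\end{proof}

The definition of $\G_\mu$ mentions neither players nor deviations. The
composite of the relations $\rho_m$ recovers both: it retains the
inequality of a player exactly as long as that player alone could have
caused every departure. For this it matters that $R$ is the whole product
$\RR^I$, although a particular $k$ may of course be zero-sum or give
everyone the same payoff.

\subsection{The fixpoints in between}

Say that $\G$ has \emph{identifiable deviators} if
$D_i(s)\cap D_j(s)=\{Ps\}$ for all $s$ and all $i\neq j$. Both examples
following Definition~\ref{def:classical} have this property. Let $W_i$ be
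the set of pairs $(\sigma,\pi)$ such that $\pi$ is $i$-feasible against
$\sigma$ and departs from it infinitely often. With identifiable deviators
the sets $W_i$ are disjoint. Let $W$ be their union.

A set $\DD\subseteq W$ is a \emph{tail set} if, for every
$(\sigma,y\pi)\in W$, it contains $(\sigma,y\pi)$ exactly when it contains
$(\sigma_y,\pi)$. It determines a predicate: put $\sigma\in\Gamma^\DD k$ if
$\sigma\in E_\omega k$ and
\[
  k_i(h\pi)\leq v_i(h)\quad\text{whenever }(\sigma_h,\pi)\in\DD\cap W_i .
\]
For instance, $\DD$ may consist of the deviations whose departure times are
eventually periodic, or of those whose departure times have density zero.

\begin{definition}
  A predicate $\Gamma$ is \emph{scale invariant} if
  $\Gamma(g\circ k)=\Gamma k$ for every $g:\RR^I\ra\RR^I$ that acts on each
  coordinate by a strictly increasing affine map.

  A \emph{reduction} from $\sigma$ to $\tau$ is a continuous map
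  $\varphi:Y^\omega\ra Y^\omega$ with $\varphi\play\sigma=\play\tau$, such
  that $\tau\in E_\omega k$ implies $\sigma\in E_\omega(k\circ\varphi)$ for
  all $k$. Here $Y$ is discrete. A predicate $\Gamma$ is \emph{uniform} if
  $\tau\in\Gamma k$ implies $\sigma\in\Gamma(k\circ\varphi)$ for every such
  reduction.
\end{definition}

Scale invariance says that the units of payoff do not matter. Uniformity
says that a continuous translation of plays which respects local optimality
also respects $\Gamma$.

\begin{theorem}\label{thm:between}
  Let $\G$ be classical with identifiable deviators.
  \begin{enumerate}[(i)]
  \item The map $\DD\mapsto\Gamma^\DD$ is an order-reversing bijection from
    the tail sets to the scale invariant tame fixpoints of $\Phi$.
  \item If $Y$ is finite, then $\Gamma^\DD$ is uniform if and only if
    $\DD=\bigcup_{i\in J}W_i$ for some $J\subseteq I$.
  \end{enumerate}
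\end{theorem}
\begin{proof}
  We prove (i) here and (ii) in the appendix. Abbreviate $\geq_{\{i\}}$ to
  $\geq_i$. Let $\Gamma$ be a scale invariant tame fixpoint and
  $L=L_\Gamma$. Outside $W$ we have $L_\mu=L_\omega$ by
  Lemma~\ref{lem:classical}, so $L=L_\mu$ there.

  Let $(\sigma,\pi)\in W_i$ and $\Lambda=L(\sigma,\pi)$. Then
  $\Lambda\supseteq L_\mu(\sigma,\pi)={\geq_i}$. Unfolding
  \eqref{eq:linear} up to the first departure writes $\Lambda$ as
  ${\geq_i}\seq\Lambda'$, so ${\geq_i}\seq\Lambda=\Lambda$. Suppose that
  $\Lambda$ contains a pair $(a,c)$ with $a_i<c_i$, and let $(a',c')$ be any
  pair with $a'_i<c'_i$. There is a rescaling $g$ with $g(c)=c'$ and
  $g(a)_i=a'_i$. Scale invariance gives $(g(a),c')\in\Lambda$, and
  $a'\geq_ig(a)$, so $(a',c')\in\Lambda$. Hence $\Lambda$ is either $\geq_i$
  or $R\times R$.

  Let $\DD$ be the set of pairs in $W$ for which the first alternative
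  holds. At a pair $(\sigma,y\pi)\in W_i$, the relation
  $\rho(\sigma(\nil),y)$ is $\Delta$ or $\geq_i$, and composing with it
  fixes both alternatives. So \eqref{eq:linear} on $W$ says precisely that
  $\DD$ is a tail set.

  Conversely, given a tail set $\DD$, let $L^\DD$ be $R\times R$ on
  $W\setminus\DD$ and $L_\mu$ elsewhere. We have just checked
  \eqref{eq:linear} for $(\sigma,y\pi)\in W$. If neither $(\sigma,y\pi)$ nor
  $(\sigma_y,\pi)$ is in $W$, it is the equation for $L_\mu$. If only
  $(\sigma_y,\pi)$ is in $W$, then $C(\sigma,y\pi)=\emptyset$, and both
  sides contain $L_\mu(\sigma,y\pi)=R\times R$. Thus $L^\DD$ is a boundary
  condition, and distinct tail sets give distinct ones. Given
  $\sigma\in E_\omega k$, the instances of \eqref{eq:bc} for $L^\DD$ outside
  $\DD$ hold automatically, as $L^\DD=L_\omega$ there. So
  $\Gamma_{L^\DD}=\Gamma^\DD$, which is scale invariant.
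  Theorem~\ref{thm:class} completes the proof.
\end{proof}

Already for one player with two moves there are $2^{2^{\aleph_0}}$ tail
sets, since the plays with infinitely many departures from a constant
strategy fall into continuum many classes under having a common tail. Of the
corresponding fixpoints, exactly two are uniform. In general, the only
choices in (ii) that treat all players alike are $J=\emptyset$ and $J=I$.
They give the two final coalgebras $\G_\omega$ and $\G_\mu$.

\subsection{Limits of finite horizon games}

Proposition~\ref{prop:approx} approximates a utility on one finite set of
plays at a time. For measurable utilities we can replace this by limits of
sequences, and count how many are needed. Limits are now pointwise in the
usual topology of $\RR^I$.

Let $\BB_0$ be the set of utilities of finite horizon. For a countable
ordinal $\alpha>0$, let $\BB_\alpha$ consist of the limits of sequences from
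$\bigcup_{\beta<\alpha}\BB_\beta$. We call its members utilities of
\emph{Baire class $\alpha$}. When $Y$ is countable, these classes exhaust
the Borel utilities. Define $\Sol_\alpha^\sigma$ in the same way, starting
from $\Sol_0^\sigma$.

\begin{lemma}\label{lem:retract}
  Let $\sigma$ be subgame perfect for $k$. There is an operator $T$ on
  utilities which preserves pointwise limits, fixes $k$, and maps $\BB_1$
  into $\Sol_2^\sigma$.
\end{lemma}
\begin{proof}
  Let $v$ be the value function of $(\sigma,k)$. For $N\leq M\leq\infty$
  with $N$ finite, call a play $z$ \emph{obedient on $[N,M)$} if it does not
  depart from $\sigma$ at these times. Call it \emph{$i$-feasible on
  $[N,M)$} if $z_n\in D_i(\sigma(z|n))$ for $N\leq n<M$. For a utility $f$,
  define
  \[
    (T_{N,M}f)_i(z)=
    \begin{cases}
      v_i(z|N) & \text{if $z$ is obedient on $[N,M)$,}\\
      f_i(z) & \text{if $z$ is not $i$-feasible on $[N,M)$,}\\
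      \min\{f_i(z),v_i(z|N)\} & \text{otherwise.}
    \end{cases}
  \]

  Suppose that $f$ has horizon $N$ and that $M$ is finite. We claim that
  $g=T_{N,M}f$ lies in $\Sol_0^\sigma$. It has horizon $M$, so $\sigma$ is
  locally optimal for $g$ at histories of length at least $M$. The value
  function of $(\sigma,g)$ agrees with $v$ on $Y^N$, and hence on shorter
  histories by \eqref{eq:value}. So $\sigma$ is locally optimal at histories
  shorter than $N$. Finally, let $N\leq|h|<M$, and let $y\in D_i(\sigma(h))$
  differ from $P\sigma(h)$. Compare $z=h\play{\sigma_h}$ with
  $z'=hy\play{\sigma_{hy}}$. They share their first $N$ moves, so
  $f(z)=f(z')$ and $v(z|N)=v(z'|N)$. On $[N,M)$, the play $z'$ is not
  obedient, and it is $i$-feasible exactly when $z$ is. Hence
  $g_i(z')\leq g_i(z)$, which proves the claim.

  As $M\ra\infty$, the case that applies to a given $z$ and $i$ is
  eventually the one for $M=\infty$. So $T_{N,\infty}f\in\Sol_1^\sigma$
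  whenever $f$ has horizon $N$.

  Call $z$ \emph{eventually} obedient, or eventually $i$-feasible, if it is
  so on some $[N,\infty)$. If $z$ is eventually $i$-feasible, subgame
  perfection shows that $v_i(z|N)$ is eventually non-increasing and at least
  $k_i(z)$. It therefore has a limit $\ell_i(z)\geq k_i(z)$. Put
  \[
    (Tf)_i(z)=
    \begin{cases}
      k_i(z) & \text{if $z$ is eventually obedient,}\\
      f_i(z) & \text{if $z$ is not eventually $i$-feasible,}\\
      \min\{f_i(z),\ell_i(z)\} & \text{otherwise.}
    \end{cases}
  \]
  Then $Tk=k$, and $T$ preserves pointwise limits. Let $f\in\BB_1$ be the
  limit of utilities $f^j$ of horizon $N_j$. We may assume $N_j\ra\infty$.
  If $z$ is eventually obedient, then $v(z|N)=k(z)$ for large $N$. Going
  through the three cases now gives $T_{N_j,\infty}f^j\ra Tf$ pointwise.
  Hence $Tf\in\Sol_2^\sigma$.
\end{proof}

\begin{theorem}\label{thm:limits}
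  \leavevmode
  \begin{enumerate}[(i)]
  \item Let $\G$ be classical and $k\in\BB_\alpha$. Then $\sigma$ is subgame
    perfect for $k$ if and only if $k\in\Sol_{1+\alpha}^\sigma$.
  \item Let $\G$ be the game of one maximiser choosing between two moves.
    For every finite $n\geq2$ there are a $\{0,1\}$-valued $k\in\BB_n$ and a
    subgame perfect $\sigma$ for $k$ such that $k\notin\Sol_n^\sigma$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The utilities for which $\sigma$ is subgame perfect include
  $\Sol_0^\sigma$, by Proposition~\ref{prop:approx} and
  Theorem~\ref{thm:spe}. They are closed under pointwise limits, being
  defined by non-strict inequalities. This gives one direction of (i).

  Conversely, let $\sigma$ be subgame perfect for $k$. If $\alpha=0$, then
  $k\in\Sol_0^\sigma\subseteq\Sol_1^\sigma$. Otherwise take $T$ from
  Lemma~\ref{lem:retract}. We have $T(\BB_1)\subseteq\Sol_2^\sigma$ and
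  $\BB_0\subseteq\BB_1$, and $T$ preserves limits. Induction gives
  $T(\BB_\beta)\subseteq\Sol_{1+\beta}^\sigma$ for all $\beta\geq1$. Hence
  $k=Tk\in\Sol_{1+\alpha}^\sigma$. The example for (ii) is in the appendix.
\end{proof}

For infinite $\alpha$ we have $1+\alpha=\alpha$. So from level $\omega$ on,
keeping $\sigma$ subgame perfect throughout the approximation costs no
additional limit.

\section{Conclusions and Future Work}
\label{sec:conclusion}

A tame open game has two canonical infinite iterations. They have the same
strategies and plays, and they sit at the two ends of the lattice of tame
fixpoints of $\Phi$. The greatest is final when morphisms preserve
equilibria, and the least is final when morphisms reflect them. For
classical games the first expresses immunity to single deviations, and the
second is subgame perfection.

Three questions remain. First, our games are deterministic. With chance
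moves or mixed strategies, an expected payoff depends on infinitely many
plays, so a different notion of closure is needed. Second, we have not
classified fixpoints that are not tame, nor treated stage games that reject
some strategy at a constant utility. Third, Theorem~\ref{thm:limits} uses
the order on real payoffs, and we do not know for which other tame stage
games limits of sequences suffice.

\newpage
\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:between}(ii)]
  We first show that $E_\mu$ is uniform. Let $\varphi$ be a reduction from
  $\sigma$ to $\tau$, let $\tau\in E_\mu k$, and let $F\subseteq Y^\omega$
  be finite. By Proposition~\ref{prop:approx}, some $k'\in\Sol_0^\tau$
  agrees with $k$ on $\varphi(F)$. The function $k'\circ\varphi$ is locally
  constant on the compact space $Y^\omega$, so it has finite horizon. Thus
  it lies in $\Sol_0^\sigma$, and it agrees with $k\circ\varphi$ on $F$.
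  Proposition~\ref{prop:approx} gives $\sigma\in E_\mu(k\circ\varphi)$.

  Now let $\DD=\bigcup_{i\in J}W_i$, and let $k^J$ be $k$ with the
  coordinates outside $J$ set to zero. Since $\Gamma^W=E_\mu$, we have
  $\sigma\in\Gamma^\DD k$ exactly when $\sigma\in E_\omega k$ and
  $\sigma\in E_\mu k^J$. Reductions respect both conditions, so $\Gamma^\DD$
  is uniform.

  Conversely, suppose that $\Gamma^\DD$ is uniform, and let $(\sigma,\pi)$
  and $(\tau,\xi)$ lie in the same $W_i$. We construct a reduction from
  $\sigma$ to $\tau$ that sends $\pi$ to $\xi$. Let $\xi^{(0)}=\play\tau$.
  For $j\geq1$, let $\xi^{(j)}$ be the play that follows $\xi$ up to and
  including its $j$th departure, and obeys $\tau$ afterwards. Put
  $\varphi(\pi)=\xi$. For $z\neq\pi$ put $\varphi(z)=\xi^{(j)}$, where $j$
  is the number of departures from $\sigma$ within the longest common prefix
  of $z$ and $\pi$. This map is locally constant away from $\pi$. It is
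  continuous at $\pi$ because $\pi$ departs infinitely often and
  $\xi^{(j)}\ra\xi$. Also $\varphi\play\sigma=\play\tau$.

  Let $\tau\in E_\omega k$. Local optimality at the time of the $(j+1)$st
  departure of $\xi$ gives
  \begin{equation}\label{eq:chain}
    k_i(\xi^{(j+1)})\leq k_i(\xi^{(j)})\quad\text{for all }j\geq0 .
  \end{equation}
  We check that $\sigma$ is locally optimal for $k\circ\varphi$ at each $h$.
  If $h$ is not a prefix of $\pi$, then $(k\circ\varphi)_h$ is constant. Let
  $h=\pi|n$ contain $j$ departures. Then
  $\varphi(hy\play{\sigma_{hy}})=\xi^{(j)}$ for every $y$, with one
  exception: if $\pi$ departs at time $n$, the move $y=\pi_n$ gives
  $\xi^{(j+1)}$. That move lies in $D_i(\sigma(h))$ and in no other player's
  set, so \eqref{eq:chain} gives local optimality.

  Hence $\varphi$ is a reduction, and uniformity yields
  $L^\DD(\tau,\xi)\subseteq L^\DD(\sigma,\pi)$. By symmetry the two
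  relations are equal. So $\DD$ contains all of $W_i$ or none of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(ii)]
  We use two standard facts about Cantor space $2^\omega$
  \citep[\S\S22 and 24]{kechris}. For each $n\geq1$, some $\bDel^0_{n+1}$
  set is neither $\bSig^0_n$ nor $\bPi^0_n$. Also, a real function is of
  Baire class $n$ if and only if the preimages of open sets are
  $\bSig^0_{n+1}$. For $n\geq1$ our $\BB_n$ is the usual Baire class,
  because continuous functions on $2^\omega$ are uniform limits of functions
  of finite horizon.

  Let $Y=\Sigma=\{0,1\}$, and let $\sigma$ always choose $0$. Then $\sigma$
  is subgame perfect for $f$ if and only if
  \begin{equation}\label{eq:oneplayer}
    f(hz)\leq f(h000\dots)\quad\text{for all $h$ and $z$.}
  \end{equation}
  Let $X$ be the $\bPi^0_2$ set of plays containing infinitely many ones.
  Recording the gaps between ones is a homeomorphism from $X$ to
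  $\NN^\omega$. As $\NN\cong\NN\times2$, we may identify $X$ with
  $\NN^\omega\times2^\omega$.

  Choose $A\subseteq2^\omega$ which is $\bDel^0_{n+1}$ but neither
  $\bSig^0_n$ nor $\bPi^0_n$. Let $k$ be $0$ on
  $\NN^\omega\times A\subseteq X$, and $1$ on all other plays. Then $k$
  satisfies \eqref{eq:oneplayer}. Since $n\geq2$, the set $X$ is
  $\bDel^0_{n+1}$ in $Y^\omega$, and hence so is $\NN^\omega\times A$.
  Therefore $k\in\BB_n$.

  Suppose that $k\in\Sol_n^\sigma$. Then $k$ is obtained by $n-1$ rounds of
  limits from a countable family $\mathcal{F}\subseteq\Sol_1^\sigma$. Let
  $f\in\mathcal{F}$, and let $q$ be rational. The set $U=\{f<q\}$ is
  $\bSig^0_2$. The function $f$ satisfies \eqref{eq:oneplayer}, so if $U$
  contains $h000\dots$, then it contains every play extending $h$. Thus
  every point of $U$ outside $X$ is interior to $U$. It follows that $U$
  minus its interior is a countable union of compact subsets of $X$.

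  Let $K$ be the union of these countably many exceptional sets. Its
  projection to $\NN^\omega$ is a countable union of compact sets, and
  $\NN^\omega$ is not. So some fibre $Z=\{x\}\times2^\omega$ is disjoint
  from $K$. In $Z$, every set $\{f<q\}$ with $f\in\mathcal{F}$ and $q$
  rational is open.

  If $g^j\ra g$ pointwise on $Z$, then, with $q'$ ranging over the
  rationals,
  \[
    \{g>q\}=\bigcup_{q'>q}\bigcup_m\bigcap_{j\geq m}\{g^j\geq q'\}.
  \]
  So if all sets $\{g^j<q'\}$ are $\bSig^0_l$ in $Z$, then all sets
  $\{g>q\}$ are $\bSig^0_{l+1}$ in $Z$. The same holds with the inequalities
  reversed. After $n-1$ rounds, one of $\{k<\frac12\}$ and $\{k>\frac12\}$
  is $\bSig^0_n$ in $Z$. These sets are copies of $A$ and of its complement,
  contradicting the choice of $A$.
\end{proof}

\end{document}
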